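# A short proof of the Karhunen-Loève expansion for mean-square continuous Hilbertian functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Karhunen-Loève expansion of Kim, Lee and Park (2020), which has real-valued eigenfunctions and Hilbert-space-valued scores. For a mean-square continuous process on $[0,1]$, we obtain uniform mean-square convergence from one orthogonal projection and one triangle inequality. Neither Mercer's theorem nor Dini's theorem is used, and there is no separate proof of pointwise convergence. We also bound the mean squared error after $N$ terms by six times the largest mean squared increment over lags up to $1/N$. We show that, for a square integrable process with continuous paths, mean-square continuity is necessary for the uniform convergence and is not automatic. The proof extends to multivariate mean-square continuous processes.

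**Keywords:** Karhunen-Loève expansion, functional data, Hilbert space, uniform convergence

## 1. Introduction

The Karhunen-Loève expansion writes a random function as a series of deterministic eigenfunctions with uncorrelated coefficients. It justifies the reduction of functional data to a few principal component scores (Loève, 1978; Hsing and Eubank, 2015). It is easy to show that the mean squared truncation error tends to zero after integration over time. The substance of the theorem is that the error tends to zero at every time point, and uniformly so.

Kim *et al.* (2020) gave a version for a continuous process $\mathbf X$ on $[0,1]$ with values in a separable Hilbert space $\mathbb H$ and with $E\int_0^1\|\mathbf X(t)\|_{\mathbb H}^2\,dt<\infty$. They use the real-valued eigenfunctions $\phi_j$ of the kernel $E\langle \mathbf X(s),\mathbf X(t)\rangle_{\mathbb H}$ and the scores $\boldsymbol\xi_j=\int_0^1\phi_j(s)\mathbf X(s)\,ds$. Their main result, Theorem 1 there, asserts that

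$$
\lim_{N\to\infty}\ \sup_{t\in[0,1]}E\Big\|\mathbf X(t)-\sum_{j=1}^N\phi_j(t)\boldsymbol\xi_j\Big\|_{\mathbb H}^2=0. \tag{1.1}
$$

They invoke Mercer's theorem (Mercer, 1909) and expand each coordinate of $\mathbf X$. The usual proof for real-valued processes also rests on Mercer's theorem; see Alexanderian (2026) for a recent account. Santoro *et al.* (2023) obtained a different expansion, with $\mathbb H$-valued eigenfunctions, from an operator-valued Mercer theorem.

Here we prove (1.1) directly. The partial sum is the best approximation to $\mathbf X(t)$ by the first $N$ scores, so it is enough to exhibit one good approximation. We get one by truncating the expansion of a local average of $\mathbf X$. The only spectral result we use is the spectral theorem for compact operators, which is already needed to define the $\phi_j$.

Kim *et al.* (2020) do not specify the sense in which $\mathbf X$ is continuous. We take the customary one, continuity in mean square, and give the whole proof in Section 2.1. Section 2.2 adds a rate of convergence. Section 3 treats the other reading, continuity of sample paths. Under that reading (1.1) can fail, and whenever it holds the process is mean-square continuous. Thus our proof covers every case in which the statement is true, under either reading. Section 4 deals with multivariate processes.

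## 2. Methodology

Let $\mathbb H$ be a real separable Hilbert space, whose vector operations we write in the ordinary way. Let $\mathbb K$ be the Hilbert space of square integrable $\mathbb H$-valued random elements, with

$$
\langle \mathbf U,\mathbf V\rangle=E\langle \mathbf U,\mathbf V\rangle_{\mathbb H},\qquad \|\mathbf U\|^2=E\|\mathbf U\|_{\mathbb H}^2 .
$$

We write $(\cdot,\cdot)$ for the inner product of $L_2$, the space of square integrable real functions on $[0,1]$. A process $\mathbf X$ is *mean-square continuous* if $t\mapsto \mathbf X(t)$ is a continuous map from $[0,1]$ to $\mathbb K$. We assume this throughout the section. By uniform continuity,

$$
\omega(h)=\sup_{|s-t|\le h}\|\mathbf X(s)-\mathbf X(t)\|\ \to\ 0\quad\text{as } h\to0 .
$$

The condition $\int_0^1\|\mathbf X(t)\|^2dt<\infty$ is then automatic. We do not need $\mathbf X$ to be centered.

### 2.1. Eigenanalysis and the expansion

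We first define the objects in (1.1). Put $C(s,t)=\langle \mathbf X(s),\mathbf X(t)\rangle$ and, for $f\in L_2$,

$$
\mathscr Cf(t)=\int_0^1C(t,s)f(s)\,ds,\qquad Tf=\int_0^1f(s)\mathbf X(s)\,ds .
$$

The second integral is a Bochner integral in $\mathbb K$. For jointly measurable $\mathbf X$ it equals the pathwise integral almost surely, since by Fubini's theorem the two have the same inner product with every element of $\mathbb K$. Taking inner products under the integral sign gives

$$
\langle \mathbf X(t),Tf\rangle=\mathscr Cf(t),\qquad \langle Tf,Tg\rangle=(\mathscr Cf,g). \tag{2.1}
$$

Hence $\mathscr Cf$ is a continuous function, and $\mathscr C$ is self-adjoint and nonnegative. It is compact because its kernel is square integrable. The spectral theorem for such operators (Hsing and Eubank, 2015, Chapter 4) provides an orthonormal sequence $\phi_j$ and numbers $\lambda_1\ge\lambda_2\ge\cdots\ge0$ tending to zero such that

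$$
\mathscr Cf=\sum_{j\ge1}\lambda_j(f,\phi_j)\phi_j\quad\text{in } L_2,\qquad f\in L_2. \tag{2.2}
$$

Fix any such system. As usual, when $\lambda_j>0$ we take the continuous version $\lambda_j^{-1}\mathscr C\phi_j$ of $\phi_j$. When $\lambda_j=0$, any real-valued version will do. In both cases $\mathscr C\phi_j(t)=\lambda_j\phi_j(t)$ for every $t$. The scores and the partial sums are

$$
\boldsymbol\xi_j=T\phi_j,\qquad \mathbf X_N(t)=\sum_{j=1}^N\phi_j(t)\boldsymbol\xi_j .
$$

By (2.1), $T$ vanishes on the null space of $\mathscr C$, so it does not matter whether the system is complete.

We now give the proof. By (2.1), we have $\langle \mathbf X(t),\boldsymbol\xi_j\rangle=\lambda_j\phi_j(t)=\langle \mathbf X_N(t),\boldsymbol\xi_j\rangle$ for $j\le N$. Thus $\mathbf X_N(t)$ is the orthogonal projection of $\mathbf X(t)$ onto the span of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$, and so it is the point of that span nearest to $\mathbf X(t)$.

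Take an interval $I\subset[0,1]$ of length $h$ containing $t$, and put

$$
f=h^{-1}1_I,\qquad g=f-\sum_{j=1}^N(f,\phi_j)\phi_j .
$$

Since $Tf$ is the average of $\mathbf X$ over $I$, it lies within $\omega(h)$ of $\mathbf X(t)$. By (2.1) and (2.2),

$$
\|Tg\|^2=\sum_{j>N}\lambda_j(f,\phi_j)^2\le\lambda_{N+1}(f,f)=\lambda_{N+1}/h .
$$

As $Tf-Tg$ belongs to the span of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$, we conclude that

$$
\|\mathbf X(t)-\mathbf X_N(t)\|\le\|\mathbf X(t)-Tf+Tg\|\le\omega(h)+\sqrt{\lambda_{N+1}/h}. \tag{2.3}
$$

The right side does not depend on $t$. Letting $N\to\infty$ and then $h\to0$ completes the proof of the following theorem.

**Theorem 1.** *Let $\mathbf X$ be a mean-square continuous $\mathbb H$-valued process on $[0,1]$. Then (1.1) holds. Moreover, for all $N\ge1$ and $0<h\le1$,*

$$
\sup_{t\in[0,1]}E\|\mathbf X(t)-\mathbf X_N(t)\|_{\mathbb H}^2\le\Big(\omega(h)+\sqrt{\lambda_{N+1}/h}\Big)^2 .
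$$

Mercer's expansion of $C$ is now a consequence. Indeed,

$$
C(s,t)-\sum_{j=1}^N\lambda_j\phi_j(s)\phi_j(t)=\langle \mathbf X(s)-\mathbf X_N(s),\,\mathbf X(t)-\mathbf X_N(t)\rangle, \tag{2.4}
$$

and the right side tends to zero uniformly by the Cauchy-Schwarz inequality.

**Remark 1.** The usual proof reads (2.4) in the opposite direction and leaves the work to Mercer's theorem. The classical proof of that theorem (Riesz and Sz.-Nagy, 1955) shows that the remainder kernels are nonnegative on the diagonal. It then proves uniform convergence in one variable at a time, identifies the sum at every point, and applies Dini's theorem.

The shortest earlier route we know, and the closest to ours, is geometric. One shows that the scores span a dense subspace of the closed span of the process. Equivalently, the nonzero functions $\sqrt{\lambda_j}\phi_j$ form an orthonormal basis of the reproducing kernel Hilbert space of $C$; see Steinwart and Scovel (2012), Steinwart (2014) and Gheondea (2025). This gives convergence at each point, and Dini's theorem or an equicontinuity argument then makes it uniform. Our proof shares the classical projection property with that route. It replaces both remaining steps, density and the passage from pointwise to uniform convergence, by the single estimate (2.3), which is also quantitative.

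**Remark 2.** The devices behind (2.3) are old. Normalized indicators are the standard test functions for deducing positivity of a kernel from positivity of its operator (Hsing and Eubank, 2015, Section 4.6). Passing through a local average and balancing two errors is the method of Steklov means in approximation theory (DeVore and Lorentz, 1993). Our contribution is to use them to prove the expansion itself, which we have not seen done elsewhere.

### 2.2. Rate of convergence

The eigenvalue in Theorem 1 can also be bounded through $\omega$. We do so by comparison with step functions. Eigenvalue estimates of this kind are known; see Reade (1983) and Kühn (1987).

Divide $[0,1]$ into $m=\lceil N/2\rceil$ intervals of equal length. Let $\mathbf Y(t)$ be the value of $\mathbf X$ at the midpoint of the interval containing $t$, and put $\mathbf Z=\mathbf X-\mathbf Y$. Then $\|\mathbf Z(t)\|\le\omega(1/N)$ for all $t$.

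The functions in the span of $\phi_1,\dots,\phi_{N+1}$ that integrate to zero over each of the $m$ intervals form a space of dimension at least $r=N+1-m\ge N/2$. Choose orthonormal $f_1,\dots,f_r$ in this space. Then $Tf_i=\int_0^1f_i(t)\mathbf Z(t)\,dt$, and $\|Tf_i\|^2\ge\lambda_{N+1}$ by (2.1) and (2.2). Therefore

$$
0\le\int_0^1\Big\|\mathbf Z(t)-\sum_{i=1}^rf_i(t)\,Tf_i\Big\|^2dt
=\int_0^1\|\mathbf Z(t)\|^2dt-\sum_{i=1}^r\|Tf_i\|^2
\le\omega(1/N)^2-\frac N2\lambda_{N+1}.
$$

Taking $h=1/N$ in Theorem 1 and using $(1+\sqrt2)^2<6$, we arrive at the next result.

**Theorem 2.** *Let $\mathbf X$ be a mean-square continuous $\mathbb H$-valued process on $[0,1]$. Then, for all $N\ge1$,*

$$
\sup_{t\in[0,1]}E\|\mathbf X(t)-\mathbf X_N(t)\|_{\mathbb H}^2\le 6\sup_{|s-t|\le1/N}E\|\mathbf X(s)-\mathbf X(t)\|_{\mathbb H}^2 .
$$

For standard real Brownian motion the bound is $6/N$, which is the correct order. In that case $\lambda_j=\pi^{-2}(j-1/2)^{-2}$, so even the integrated error $\sum_{j>N}\lambda_j$ is at least $\pi^{-2}(N+1/2)^{-1}$. For smooth kernels faster rates are possible. Takhanov (2022) derived uniform rates for kernels with at least two continuous derivatives, using Mercer's theorem and the Gagliardo-Nirenberg inequality.

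## 3. Two notions of continuity

We turn to the reading in which $\mathbf X$ has continuous sample paths and $E\int_0^1\|\mathbf X(t)\|_{\mathbb H}^2\,dt<\infty$. Now $C$ is defined almost everywhere. It is square integrable because $|C(s,t)|\le\|\mathbf X(s)\|\,\|\mathbf X(t)\|$. The pathwise integrals $Tf$ belong to $\mathbb K$ and satisfy the second identity in (2.1). Hence (2.2) still holds and the scores $\boldsymbol\xi_j$ belong to $\mathbb K$, although the $\phi_j$ are determined only almost everywhere.

### 3.1. Necessity of mean-square continuity

Suppose that (1.1) holds for some real-valued versions of the $\phi_j$. Given $\varepsilon>0$, choose $N$ with $\sup_t\|\mathbf X(t)-\mathbf X_N(t)\|\le\varepsilon$. In particular, $\mathbf X(t)\in\mathbb K$ for every $t$.

Let $\mathbf U_1,\dots,\mathbf U_q$ be an orthonormal basis of the span of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$. By the Cauchy-Schwarz inequality, each $\mathbf V$ in this span satisfies $\|\mathbf V\|_{\mathbb H}^2\le\|\mathbf V\|^2\sum_i\|\mathbf U_i\|_{\mathbb H}^2$ almost surely. The last sum is an integrable random variable. So there is a $\delta>0$ such that $\|1_A\mathbf V\|\le\|\mathbf V\|/2$ for all such $\mathbf V$ and all events $A$ with $P(A)\le\delta$.

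Fix $t$, and put

$$
\mathbf D=\mathbf X(s)-\mathbf X(t),\qquad \mathbf V=\mathbf X_N(s)-\mathbf X_N(t),\qquad A=\{\|\mathbf D\|_{\mathbb H}>\varepsilon\}.
$$

Then $\|\mathbf D-\mathbf V\|\le2\varepsilon$. Continuity of the paths gives $P(A)\le\delta$ for all $s$ close enough to $t$. For those $s$,

$$
\|\mathbf D\|\le\varepsilon+\|1_A\mathbf D\|\le3\varepsilon+\tfrac12\|\mathbf V\|\le4\varepsilon+\tfrac12\|\mathbf D\|,
$$

so that $\|\mathbf D\|\le8\varepsilon$. Thus $\mathbf X$ is mean-square continuous. Together with Theorem 1, this gives a characterization.

**Theorem 3.** *Let $\mathbf X$ be an $\mathbb H$-valued process on $[0,1]$ with continuous sample paths and $E\int_0^1\|\mathbf X(t)\|_{\mathbb H}^2\,dt<\infty$. Then (1.1) holds for some choice of versions of the eigenfunctions if and only if $\mathbf X$ is mean-square continuous.*

### 3.2. An example

Continuity of paths does not suffice, even for $\mathbb H=\mathbb R$ and bounded variance. For $n\ge1$, let $g_n$ be a tent function of height one supported on $[1/(n+1),1/n]$, with its peak at $t_n$. Let $M$ be a random integer with $P(M=n)=2^{-n}$, and let $\sigma$ be an independent symmetric random sign. Put

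$$
X(t)=\sigma\,2^{M/2}g_M(t).
$$

This process is centered, has continuous paths, and satisfies $EX(t)^2=\sum_ng_n(t)^2\le1$. However, $X(0)=0$, while $EX(t_n)^2=1$ and $t_n\to0$. So $X$ is not mean-square continuous, and by Theorem 3, (1.1) fails for every choice of versions. Since (2.2) holds for this process, the example also shows that the spectral theorem alone does not yield the uniform convergence.

## 4. Multivariate extension

Let $\mathbf X^{(1)},\dots,\mathbf X^{(d)}$ be mean-square continuous $\mathbb H$-valued processes on $[0,1]$, with moduli of continuity $\omega_1,\dots,\omega_d$. Following Kim *et al.* (2020, Section 5), consider the integral operator $\mathscr C$ on $(L_2)^d$ with matrix kernel $C_{kl}(s,t)=\langle \mathbf X^{(k)}(s),\mathbf X^{(l)}(t)\rangle$. Those authors give an almost sure expansion without assuming continuity. With mean-square continuity we obtain a uniform one.

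For $\mathbf f=(f_1,\dots,f_d)\in(L_2)^d$, put $T\mathbf f=\sum_{k=1}^d\int_0^1f_k(s)\mathbf X^{(k)}(s)\,ds$. Then (2.1) becomes

$$
\langle \mathbf X^{(k)}(t),T\mathbf f\rangle=(\mathscr C\mathbf f)_k(t),\qquad \langle T\mathbf f,T\mathbf g\rangle=(\mathscr C\mathbf f,\mathbf g). \tag{4.1}
$$

Choose eigenvalues $\lambda_j$ and eigenfunctions $\boldsymbol\phi_j=(\phi_{j1},\dots,\phi_{jd})$ as in Section 2.1, and let $\boldsymbol\xi_j=T\boldsymbol\phi_j$. By (4.1), $\sum_{j\le N}\phi_{jk}(t)\boldsymbol\xi_j$ is the orthogonal projection of $\mathbf X^{(k)}(t)$ onto the span of the first $N$ scores.

For an interval $I\subset[0,1]$ of length $h$ containing $t$, let $\mathbf f$ have $h^{-1}1_I$ in the $k$th coordinate and zero in the others. Then $T\mathbf f$ is the average of $\mathbf X^{(k)}$ over $I$, and $(\mathbf f,\mathbf f)=1/h$. The estimate (2.3) therefore applies with $\mathbf g=\mathbf f-\sum_{j\le N}(\mathbf f,\boldsymbol\phi_j)\boldsymbol\phi_j$ and gives our last result.

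**Theorem 4.** *Let $\mathbf X^{(1)},\dots,\mathbf X^{(d)}$ be mean-square continuous $\mathbb H$-valued processes on $[0,1]$. Then, for all $1\le k\le d$, $N\ge1$ and $0<h\le1$,*

$$
\sup_{t\in[0,1]}E\Big\|\mathbf X^{(k)}(t)-\sum_{j=1}^N\phi_{jk}(t)\boldsymbol\xi_j\Big\|_{\mathbb H}^2\le\Big(\omega_k(h)+\sqrt{\lambda_{N+1}/h}\Big)^2 .
$$

*In particular, the left side tends to zero as $N\to\infty$.*
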